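# WHAT DOES MEANFLOW-SDE SAMPLE? A POWER LAW FOR MODE WEIGHTS AND A NEARLY SHARP MARGINAL ERROR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

MeanFlow-SDE turns a deterministic MeanFlow policy into a Gaussian one by approximating a marginal-preserving SDE. However, its analysis is local and pathwise, and does not identify the distribution that the resulting chain samples. We study this distribution when the average velocity is exact. We first show that no data-independent randomization of a MeanFlow step preserves all marginals. We then prove, without a Lipschitz bound, that $N$ steps at noise level $a$ on a fixed interval incur KL error $O(a^2(k/N+d/N^2))$. Here the data have dimension $d$, intrinsic dimension $k\le d$ and second moment $O(d)$. Our main result identifies the output law on a family of high-dimensional mixtures: for $\sqrt d\ll N\ll d/\log d$, a mode of probability $S$ is sampled with limiting probability $S^{1/(1+a^2/2)}$, **independently of the number of steps**. Consequently, for fixed $a$, our upper bound is sharp up to one logarithm, and the worst case requires nearly $d$ steps.

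## 1 INTRODUCTION

MeanFlow (Geng et al., 2025) learns the average velocity of a generative flow. With an exact field, a step of any length has the correct marginal. Reinforcement fine-tuning also needs exploration and transition likelihoods, which this deterministic step does not provide.

MRFT (Anonymous, 2026) obtains both from **MeanFlow-SDE**. It integrates the marginal-preserving flow SDE (Liu et al., 2025) over an interval of length $h$ and replaces the stochastic velocity integral by the MeanFlow field. The resulting Gaussian transition has pathwise error of order almost $h^{3/2}$, with a constant depending on the local Lipschitz constant of the velocity. MRFT notes that marginal preservation need not survive this approximation. We therefore ask: *With a perfect MeanFlow model, which distribution does MeanFlow-SDE sample?*

One might expect the bias to shrink steadily as the grid is refined. In high dimension it need not. The flow can commit to a mode in a small fraction of one step. If this happens late in the step, the average velocity barely records it, and the drift correction undoes the commitment. The fraction of commitments undone does not depend on the step size.

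Our contributions are the following.

- We prove that **exploration and exactness are incompatible** for every data-independent rule that post-processes one MeanFlow step (Theorem 1).
- We give a **distribution-free KL bound** for MeanFlow-SDE (Theorem 2). It rests on an inequality for the variation of the denoiser along deterministic trajectories.
- We derive an **explicit high-dimensional limit law** (Theorem 3). It determines the worst-case error up to a factor $\log N$ (Corollary 1).

## 2 RELATED WORK

### 2.1 Stochastic Transitions for Flow Maps

The closest work is MRFT. Flow-Map GRPO (Li et al., 2026) shows that a finite-interval SDE kernel need not be Gaussian. That obstruction concerns conditional laws, and does not exclude Gaussian transitions with correct marginals. Indeed, $\gamma$-sampling (Kim et al., 2024) obtains them by transporting past the target time and adding noise. We use this known sampler as our reference chain.

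### 2.2 Discretization Bounds and Hard Distributions

Benton et al. (2024) obtain KL bounds nearly linear in $d$ by telescoping posterior variances along the reverse SDE. We use the same summation, but need a different local estimate because the denoiser is not a martingale along the ODE. For the ODE, Gao and Jiao (2026) show that the worst-case root mean square acceleration has order $d^{5/4}$. Our estimate avoids the acceleration.

Abrupt collapse onto training points was described by Biroli et al. (2024). Xun and Price (2026) use random codebooks and information densities to prove a $\widetilde\Omega(\sqrt d)$ query bound for inexact scores. Wang and Zhang (2026) match it for bounded data and sufficiently accurate scores, and use mixtures of codebooks of all sizes in a further lower bound. Our example borrows these constructions and a second-moment form of soft covering (Wyner, 1975). Here the field is exact, and we compute the law that the sampler produces.

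## 3 PRELIMINARIES

**Flow Matching.** Let $y\sim\mu$ on $\mathbb R^d$, $\xi\sim\mathcal N(0,I)$ and $x_\tau=(1-\tau)y+\tau\xi$. We use the coordinates $\beta=(1-\tau)/\tau$ and $z=x_\tau/\tau$. Let $p_\beta$ be the law of $\beta y+\xi$, and let $D_\beta(z)=\mathbb E[y\mid\beta y+\xi=z]$. The flow becomes
$$\mathrm dz_\beta/\mathrm d\beta=D_\beta(z_\beta),$$
and its map $\Phi_{\beta\to\beta'}$ carries $p_\beta$ to $p_{\beta'}$. Define
$$m(\beta)=\mathbb E|y-D_\beta(\beta y+\xi)|^2,\qquad k(\mu)=\sup_{\beta>0}\beta^2m(\beta).$$
Always $k(\mu)\le d$, and $k(\mu)\le2\log M$ for data on $M$ points (Appendix A).

**MeanFlow-SDE.** For $0<r<t<1$, put $h=t-r$ and $\lambda=a^2/2$. With the exact average velocity $u$, the MRFT transition is
$$x_r=(1-H)x_t-(1+W)h\,u(x_t,r,t)+\sqrt\Sigma\,\xi,$$
$$H=\lambda\log\tfrac{1-r}{1-t},\qquad W=\lambda\Big(1-\log\tfrac{1-r}{1-(r+t)/2}\Big),\qquad\Sigma=2H-2\lambda h.$$
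Let $\beta<\beta'$ correspond to $t>r$. In our coordinates the transition is
$$z_+=(1-\alpha)z+(1+W)\big(\Phi_{\beta\to\beta'}(z)-z\big)+\varsigma\xi,\tag{1}$$
where $\alpha=(Ht+Wh)/r$ and $\varsigma^2=\Sigma/r^2$.

**Sampling Schedule.** We take $\beta_j=\beta_0(1+\epsilon)^j$, start from the exact marginal $p_{\beta_0}$, and write $q_N$ for the law after $N$ steps of Eq. 1. When the endpoints $\beta_0,\beta_N$ are fixed, $\epsilon\asymp1/N$.

## 4 MAIN RESULTS

We address three questions.

**Q1: Exactness.** *Can a better rule remove the bias?* (Section 4.1)

**Q2: Marginal Error.** *How large can the bias be?* (Section 4.2)

**Q3: The Sampled Distribution.** *Where does the probability go?* (Section 4.3)

### 4.1 Exact Marginals Leave No Room for Exploration

Knowing $x_t$ and $u(x_t,r,t)$ is the same as knowing $z$ and $z'=\Phi_{\beta\to\beta'}(z)$. We allow any randomized function of this pair.

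**Theorem 1** (Rigidity of a MeanFlow Step)**.** *Fix $0<\beta<\beta'$ and a Markov kernel $\mathcal K$ from $\mathbb R^{2d}$ to $\mathbb R^d$. Suppose that*
$$\int\mathcal K\big(z,\Phi_{\beta\to\beta'}(z);\cdot\big)\,p_\beta(\mathrm dz)=p_{\beta'}$$
*for every $\mu$ supported on two points. Then $\mathcal K(z,z';\cdot)=\delta_{z'}$ for Lebesgue-almost every $(z,z')$.*

Appendix B contains the proof. Changing the target time of the query avoids the obstruction. With $\varrho=\sqrt{1-\varsigma^2}$, the $\gamma$-sampling step
$$z_+=\varrho\,\Phi_{\beta\to\beta'/\varrho}(z)+\varsigma\xi\tag{2}$$
maps $p_\beta$ exactly to $p_{\beta'}$, with the same covariance as Eq. 1.

### 4.2 A Marginal Bound without Lipschitz Constants

Eqs. 1 and 2 differ mainly in the interval over which they average the denoiser. The following inequality controls this difference.

**Lemma 1** (Denoiser Variation along the Flow)**.** *Let $z_s\sim p_s$ follow the deterministic flow. For $0<\beta<\beta'$,*
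$$\frac1{\beta'-\beta}\int_\beta^{\beta'}\mathbb E|D_s(z_s)-D_{\beta'}(z_{\beta'})|^2\,\mathrm ds\le m(\beta)-m(\beta')+\frac{\beta'-\beta}{\beta}m(\beta).$$

**Theorem 2** (Marginal Error of MeanFlow-SDE)**.** *There are absolute constants $C,\epsilon_0>0$ such that, for $0<a\le\sqrt2$ and $\epsilon\le\epsilon_0$,*
$$\mathrm{KL}(p_{\beta_N}\|q_N)\le Ca^2\Big[\epsilon(1+N\epsilon)\,k(\mu)+N\epsilon^3\big(d+\mathbb E|y|^2\big)\Big].$$

Both are proved in Appendix C. The endpoints enter only through $N\epsilon\asymp\log(\beta_N/\beta_0)$. The bound vanishes as $a\to0$, whereas the usual Girsanov bound for a frozen velocity grows like $a^{-2}$.

### 4.3 A Power Law for Mode Weights

Fix $S\in(0,1)$ and the endpoints $\beta_0<\beta_N$. Put $L_s=\frac d2\log(1+s^2)$. For each integer $i$ with $L_{\beta_0}\le\log i\le L_{\beta_N}$, draw an independent codeword $c_i\sim\mathcal N(0,I)$. The data consist of one broad mode and these codewords with Zipf weights:
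$$\mu=S\,\mathcal N(0,I)+\sum_i\omega_i\delta_{c_i},\qquad\omega_i=\frac\nu i,\qquad\sum_i\omega_i=1-S.$$
Let $T_i=S+\sum_{l\ge i}\omega_l$ be the tail masses. Raising them to the power $\kappa=1/(1+a^2/2)$ defines
$$\boxed{\ \widetilde\mu=S^\kappa\,\mathcal N(0,I)+\sum_i\big(T_i^\kappa-T_{i+1}^\kappa\big)\delta_{c_i}.\ }$$

**Theorem 3** (High-Dimensional Law of MeanFlow-SDE)**.** *Fix $a>0$, and let $d,N\to\infty$ with $\sqrt d\ll N\ll d/\log d$. Run MeanFlow-SDE with the exact field of $\mu$. Let $\widetilde p$ be the law of $\beta_Ny+\xi$ for $y\sim\widetilde\mu$. Then*
$$\mathbb E\,\mathrm{TV}(q_N,\widetilde p)\to0,$$
*where the expectation is over the codewords. Moreover, there is a set $\mathcal A$, depending on the codewords, such that $p_{\beta_N}(\mathcal A)\to S$ and $q_N(\mathcal A)\to S^\kappa$ in probability.*

For example, a mode of probability 1% receives about 1.2% at $a=0.3$, about 2.5% at $a=0.7$, and 10% at $a=\sqrt2$.

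The proof, in Appendix D, makes the following picture precise. A codeword captures a trajectory when its log posterior odds against the background cross zero. The odds then rise at a constant rate, by $\theta\asymp d/N$ per step. After a flow step, the newly captured trajectories therefore have log odds $X$ spread uniformly over $(0,\theta]$. The drift correction sends $X$ to $(1+\lambda)X-\lambda\theta$, so only a fraction $1/(1+\lambda)=\kappa$ remains captured. Multiplying a hazard rate by $\kappa$ raises the survival probability to the power $\kappa$.

Only the leading-order values of $\alpha,W,\varsigma^2$ enter the proof. A more accurate quadrature for these coefficients would give the same limit.

**Corollary 1** (Worst-Case Rate)**.** *Fix $a\in(0,\sqrt2]$ and the endpoints. There are $c,C,N_0>0$ such that, for $N\ge N_0$ and $CN\log N\le k\le d$,*
$$c\Big(\frac{k}{N\log N}+\frac d{N^2}\Big)\le\sup_{\substack{k(\mu)\le k\\ \mathbb E|y|^2\le2d}}\mathrm{KL}(p_{\beta_N}\|q_N)\le C\Big(\frac kN+\frac d{N^2}\Big).$$

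This is proved in Appendix E.

## 5 CONCLUSION

MeanFlow-SDE converges to the correct marginals without a Lipschitz bound, but it can distort mode probabilities by a constant amount until the number of steps is nearly the dimension. No post-processing of the same query is both stochastic and exact. The query in Eq. 2 achieves both at equal cost. Our lower bounds use exponentially many atoms and make no claim about trained policies. The factor $\log N$ in Corollary 1 and the optimal dependence on $a$ remain open.

## APPENDIX OVERVIEW

**Appendix A** states the assumptions and expands the coefficients. **Appendix B** proves rigidity. **Appendix C** proves the upper bound. **Appendix D** derives the limit law. **Appendix E** deduces the worst-case rate.

## A STANDING ASSUMPTIONS AND NOTATION

We assume $\mathbb E|y|^2<\infty$ and, as in MRFT, at most linear growth of the velocity on compact time intervals. The denoiser is smooth, so the flow maps are diffeomorphisms. Bounded data and all our examples satisfy these assumptions. We write $\phi$ for the standard Gaussian density and $\|\cdot\|$ for the total variation norm.

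The function $m$ is nonincreasing. The mutual information between $y$ and $\beta y+\xi$ is
$$\mathsf I(\beta)=\int_0^\beta s\,m(s)\,\mathrm ds\tag{A.1}$$
(Guo et al., 2005). Hence $\beta^2m(\beta)\le2\mathsf I(\beta)\le2\log M$ for data on $M$ points. Also $\beta^2m(\beta)\le d$, since it is the minimum mean square error for estimating $\xi$.

For one step, put $\beta'=(1+\epsilon)\beta$ and $\delta=\epsilon\beta$. Then $h=r(1-t)\epsilon$ and $(1-r)/(1-t)=1+r\epsilon$. Taylor expansion gives, with absolute constants,
$$W=\lambda\big(1-\tfrac{r\epsilon}2+O(r^2\epsilon^2)\big),\qquad\alpha=\lambda\epsilon\big(1-\tfrac{r\epsilon}2+O(r^2\epsilon^2)\big),$$
$$\varsigma^2=2\lambda\epsilon\big(1+(\tfrac12-t)\epsilon+O(\epsilon^2)\big).\tag{A.2}$$

## B RIGIDITY OF A MEANFLOW STEP

First let $d=1$. Fix $R>0$ and compact intervals $B,J\subset[-R,R]$ with $\max B<\min J$. Consider
$$\mu\propto e^{-\ell b}\delta_{w+b}+e^{\ell b}\delta_{w-b},$$
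with flow map $\Phi_w$ from $\beta$ to $\beta'$. We will let $b\to\infty$.

For $w=0$, the denoiser is $b\tanh(b(sz-\ell))$. It is increasing, so $\Phi_0^{-1}$ is 1-Lipschitz. In backward time, $|z_s-\ell/s|$ decreases at rate at least $b\tanh\beta-|\ell|/\beta^2$ whenever it exceeds $1/b$. Therefore
$$\Phi_w^{-1}(z')=\beta w+\Phi_0^{-1}(z'-\beta'w)\longrightarrow\beta w+\ell/\beta\tag{B.1}$$
locally uniformly in $(w,z')$. The left side is $(\beta+\beta')$-Lipschitz in $w$.

The final density is
$$p_{\beta'}(x)\propto\phi(x-\beta'w)\cosh\big(b\beta'(x-x_*)\big),\qquad x_*=\beta'w+\ell/\beta'.$$
Let $w$ range over the interval $|\beta w+\ell/\beta|\le R+1$. Since $\beta'/\beta^2>1/\beta'$, we can fix $\ell$ so large that $x_*<-R$ throughout this range. Exactness gives
$$\int_J\mathcal K(\Phi_w^{-1}(z'),z';B)\,\mathrm dz'\le\frac{p_{\beta'}(B)}{\min_Jp_{\beta'}}\longrightarrow0$$
uniformly in $w$.

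By Eq. B.1, for large $b$ the image of $w\mapsto\Phi_w^{-1}(z')$ covers $[-R,R]$ for every $z'\in J$. Integrating in $w$ and using the area formula with the Lipschitz bound yields
$$\int_J\int_{-R}^R\mathcal K(z,z';B)\,\mathrm dz\,\mathrm dz'=0.$$
Taking rational intervals and integer $R$ shows that, almost everywhere, $\mathcal K(z,z';\cdot)$ has no mass below $z'$. By reflection it has none above.

For $d>1$, take the product of two-point data in the first coordinate with a point mass $\bar y$ in the others. The remaining inputs of $\mathcal K$ are then $(\beta\bar y+\bar\xi,\beta'\bar y+\bar\xi)$. Averaging over $\bar\xi$ and keeping the first output coordinate gives an exact one-dimensional kernel, for every $\bar y$. These inputs are an invertible linear function of $(\bar y,\bar\xi)$. By Fubini's theorem, the first output coordinate equals $z_1'$ for almost every input. The same holds for each coordinate. □

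## C THE DISTRIBUTION-FREE UPPER BOUND

### C.1 Proof of Lemma 1

Put $M_2=\mathbb E|y|^2$, $\delta=\beta'-\beta$, $D'=D_{\beta'}(z_{\beta'})$ and $w=z_{\beta'}-z_\beta=\int_\beta^{\beta'}D_s(z_s)\,\mathrm ds$. The posterior $\pi_s(\cdot|z)$ satisfies
$$\log\frac{\mathrm d\pi_s(\cdot|z)}{\mathrm d\mu}(y)=s\langle y,z\rangle-\frac{s^2}2|y|^2-\log\frac{p_s(z)}{\phi(z)}.$$
Averaging gives $\mathbb E\log(p_s/\phi)(z_s)=s^2M_2/2-\mathsf I(s)$.

Given the trajectory, draw $y\sim\pi_{\beta'}(\cdot|z_{\beta'})$. Then $\mathbb E\langle y,z_\beta\rangle=\beta'M_2-\mathbb E\langle D',w\rangle$, so
$$0\le\mathbb E\,\mathrm{KL}\big(\pi_{\beta'}(\cdot|z_{\beta'})\,\|\,\pi_\beta(\cdot|z_\beta)\big)=\mathsf I(\beta')-\mathsf I(\beta)-\beta\delta M_2+\beta\,\mathbb E\langle D',w\rangle.$$
Expand the square in the lemma, and use $\mathbb E|D_s|^2=M_2-m(s)$ and Eq. A.1:
$$\int_\beta^{\beta'}\mathbb E|D_s-D'|^2\,\mathrm ds\le\int_\beta^{\beta'}\Big[m(s)-m(\beta')+\frac{2(s-\beta)}\beta m(s)\Big]\mathrm ds.$$
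Monotonicity of $m$ completes the proof. □

### C.2 Proof of Theorem 2

Consider step $j$ with $z\sim p_\beta$, and write $k=k(\mu)$ and $\beta''=\beta'/\varrho$. By Eq. A.2, $1-\varrho=\lambda\epsilon(1+O(\epsilon))$. For small $\epsilon_0$, this gives $\beta''\le\beta+3\delta\le\beta_{j+3}$.

Let $\bar D_1$ and $\bar D_2$ be the averages of $D_s(z_s)$ over $[\beta,\beta']$ and $[\beta',\beta'']$. Apply Lemma 1 on $[\beta,\beta'']$ and on $[\beta',\beta'']$ to compare both with $D_{\beta''}(z_{\beta''})$. This yields
$$\beta^2\,\mathbb E|\bar D_1-\bar D_2|^2\le8\Gamma_j,\qquad\Gamma_j=\beta_j^2\big(m(\beta_j)-m(\beta_{j+3})\big)+3\epsilon k.$$
Since $\Gamma_j\le\beta_j^2m(\beta_j)-\beta_{j+3}^2m(\beta_{j+3})+9\epsilon k$, we have $\sum_j\Gamma_j\le3k+9N\epsilon k$.

The mean of Eq. 1 minus the mean of Eq. 2 is exactly
$$\Delta_j=(1-\alpha-\varrho)(z-\beta\bar D_1)+(W\delta-\alpha\beta)\bar D_1+\beta'(1-\varrho)(\bar D_1-\bar D_2).$$
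The first two coefficients are $O(\lambda\epsilon^2)$, by Eq. A.2 and $r\beta\le1$. Also $\mathbb E|\bar D_1|^2\le M_2$. Finally,
$$z-\beta\bar D_1=(z_{\beta'}-\beta'D')+\beta'(D'-\bar D_1)$$
has second moment $O(d)$: the first term is a conditional expectation of standard Gaussian noise, and Lemma 1 bounds the second. Thus
$$\frac{\mathbb E|\Delta_j|^2}{2\varsigma^2}\le C\lambda\big[\epsilon\Gamma_j+\epsilon^3(d+M_2)\big].$$
The chain in Eq. 2 has marginals $p_{\beta_j}$. By the chain rule, the sum of the left sides is the KL divergence between the two path laws. Data processing finishes the proof. □

## D THE HIGH-DIMENSIONAL LIMIT LAW

Here constants may depend on $a$, $S$ and the endpoints, and $\mathbb E$ includes the codewords. For a step from $\beta$ to $\beta'$, put $\theta=L_{\beta'}-L_\beta$. Uniformly over steps,
$$\nu\asymp1/d,\qquad\nu\theta\asymp\epsilon,\qquad\log d\ll\theta\ll\sqrt d,\qquad\epsilon^2d\to0.$$
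An error is *negligible* if its expectation, summed over the steps, tends to zero. A uniform bound $o(\epsilon)$ suffices. For measures, $\approx$ denotes a negligible difference in total variation.

### D.1 Levels and their distribution

Let $\gamma_s=\mathcal N(0,(1+s^2)I)$ and $D_s^0(z)=sz/(1+s^2)$ be the marginal and denoiser of Gaussian data. For $c\in\mathbb R^d$, put $g=c-D_s^0(z)$ and
$$\imath_s(c,z)=\log\frac{\phi(z-sc)}{\gamma_s(z)}=L_s+\frac{|c|^2}2-\frac{1+s^2}2|g|^2.$$
Differentiation gives
$$\nabla_z\imath_s=sg,\qquad\frac{\mathrm d}{\mathrm ds}\imath_s(c,sc+\xi)=L_s'+\frac{\langle g,z\rangle}{1+s^2}.\tag{D.1}$$
A *reference pair* is $(c,sc+\xi)$ with $c,\xi$ independent standard Gaussians. For such a pair, $g\sim\mathcal N(0,I/(1+s^2))$ is independent of $z$, and $\mathbb E(\imath_s-L_s)^2\le Cd$.

The *level* of word $i$ is $X_i=\imath_s(c_i,z)+\log\omega_i$. Let $n=n_s(z)$ count the positive levels. Then
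$$f:=\frac{p_s}{\gamma_s}=S+\sum_ie^{X_i},\qquad D_s-D_s^0=\frac1f\sum_ie^{X_i}g_i.$$
The *label* of a sample is the mixture component that generated it. Let $P_s(i,\mathrm dz)=\omega_i\phi(z-sc_i)\,\mathrm dz$, and write $X,g$ for the values belonging to the label. For the Gaussian label, set $X=-\infty$ and $g=0$. We use the same symbol for a labelled measure and its $z$-marginal.

**Level intervals.** For any interval $J$, the weights with $\log\omega_i\in J$ sum to at most $\nu(|J|+1)$. The sum is $\nu(|J|+o(1))$ if $J$ lies within the range of $\log\omega_i$. Under $\mathbb EP_s$, $(c_i,z)$ is a reference pair independent of $i$. Hence
$$\mathbb E\int Y\,\mathbf 1_{X\in J}\,\mathrm dP_s\le\nu\,\mathbb E[Y(|J|+1)].\tag{D.2}$$
Here $Y\ge0$ and $J$ may depend on the pair and on independent randomness. Summing over unit intervals also gives, for all real $x$,
$$\sum_i\omega_ie^{-|x+\log\omega_i|/2}\le C\nu.\tag{D.3}$$

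**Rivals.** A *rival* of a sample $(y,z)$ is a word of positive level other than its label. If the label is not $i$, then $(y,z)$ is a reference pair independent of $c_i$. The prior of $c_i$ has density $e^{-\imath_s}=\omega_ie^{-X_i}$ relative to the Gaussian posterior given $z$. Thus Eq. D.3 gives, for $Y\ge0$,
$$\mathbb E\sum_{i\text{ rival}}Y(c_i,y,z)\le C\nu\,\mathbb EY(c,y,z),\tag{D.4}$$
where $(c,z)$ and $(y,z)$ are reference pairs that are conditionally independent given $z$. In particular, a rival exists with probability $O(\nu)$, and $\mathbb E\gamma_s(n\ge1)=O(\nu)$.

**The background.** Put
$$f^-=S+\sum_{X_i\le0}e^{X_i},\qquad U=\sum_{X_i\le0}e^{X_i}g_i,\qquad S_s=S+(1-S)\frac{L_{\beta_N}-L_s}{L_{\beta_N}-L_{\beta_0}}.$$
For $z\sim\gamma_s$ independent of the codewords, we claim that
$$\mathbb E(f^--S_s)^2\le C/d,\qquad\mathbb E|U|^{3/2}\le Cd^{-1/4}.\tag{D.5}$$
Let $G(x)=S+\sum_i\omega_i\mathbf 1\{x+\log\omega_i\le0\}$. Then $|G(x)-S_s|\le C\nu(|x-L_s|+\log d)$, so $\mathbb E(G(\imath_s)-S_s)^2\le C/d$ for a reference pair. Given $z$, the means of $f^--S_s$ and $U$ are $\mathbb E[G(\imath_s)-S_s\mid z]$ and $\mathbb E[(G(\imath_s)-S_s)g\mid z]$. Both have second moment $O(1/d)$, because $\mathrm{Cov}(g\mid z)\preceq I$.

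Given $z$, the summands are independent. The conditional variance of $f^-$ is $O(\nu)$ by Eq. D.3. For the summands $U_i$ of $U$, symmetrization and Eq. D.3 give
$$\mathbb E|U-\mathbb E[U|z]|^{3/2}\le C\,\mathbb E\Big(\sum_i|U_i|^2\Big)^{3/4}\le C\sum_i\mathbb E|U_i|^{3/2}\le C\nu d^{3/4}.$$
This proves Eq. D.5.

### D.2 One step of the exact flow

Let $\mathbb P$ be the joint law of $z\sim p_\beta$, $z'=\Phi_{\beta\to\beta'}(z)$, and a label $i$ drawn from the posterior at $z'$. Under $\mathbb P$, the symbols $X,g$ refer to $(i,z')$ at time $\beta'$.

Write $A\simeq B$ if $\mathbb E\min\{1,|A-B|^2/\epsilon\}=o(\epsilon)$. This relation is preserved by finite sums, and it absorbs errors of $L^2$ norm $O(\epsilon^2\sqrt d)$. Let $z^0=z\sqrt{(1+\beta'^2)/(1+\beta^2)}$ be the image of $z$ under the Gaussian flow.

**Lemma 2.** *With $\chi=\min\{1,X_+/\theta\}$, we have $z'-z^0\simeq\chi\delta g$.*

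*Proof.* Along the trajectory, define
$$\Psi_s=\sum_i\min\{(X_i)_+,\,L_s-L_\beta\}\,g_i,\qquad e_s=\dot\Psi_s/L_s'-(D_s-D_s^0).$$
Then $\Psi_\beta=0$. Also $\Psi_{\beta'}=\theta\chi g$ unless there is a rival, which has probability $o(\epsilon)$. The derivative of $z_s/\sqrt{1+s^2}$ is $(D_s-D_s^0)/\sqrt{1+s^2}$, and $\delta L_s'/\theta=1+O(\epsilon)$. Therefore
$$\Big|z'-z^0-\frac\delta\theta\Psi_{\beta'}\Big|\le C\int_\beta^{\beta'}\big(|e_s|+\epsilon|D_s-D_s^0|\big)\,\mathrm ds.$$

Call a nonnegative term *small* if, for some $q\in[1,2]$, its $q$-th moment under $p_s$ is $o(\epsilon^{1-q/2})$ uniformly in $s$. Its integral over the step is then $\simeq0$, by Jensen's inequality and $\min(1,x^2)\le|x|^q$. The term $\epsilon|D_s-D_s^0|$ is small with $q=2$. It remains to bound $|e_s|$ by small terms.

By Eq. D.1, $\dot X_i=L_s'+\langle g_i,z_s\rangle/(1+s^2)+s\langle g_i,D_s-c_i\rangle$. Also $|\dot g_i|\le C(|z_s|+|D_s|)$ and $L_s'\asymp d$. Hence, almost everywhere,
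$$\begin{aligned}|e_s|\le{}&\mathbf 1_{n=0}\frac{|U|}f+\mathbf 1_{n\ge2}\sum_{X_i>0}|g_i|+C\sum_{X_i>0}\Big(1+\frac{|g_i|^2}d\Big)|D_s-c_i|\\&+\frac Cd\sum_{0<X_i<\theta}|\langle g_i,z_s\rangle||g_i|+C\epsilon n\big(|z_s|+|D_s|\big).\end{aligned}$$
We treat the five terms in order, drawing a label and a data point $y$ from the posterior at $z_s$.

1. Since $p_s=f\gamma_s$ and $f\ge S$, Eq. D.5 bounds the $3/2$-moment by $Cd^{-1/4}=o(\epsilon^{1/4})$.
2. This term is at most $\sum_{i\text{ rival}}(|g_i|+|y-D_s^0|)$. By Eq. D.4 its mean is $O(d^{-1/2})=o(\sqrt\epsilon)$.
3. By Jensen's inequality we may replace $|D_s-c_i|$ with $|y-c_i|$, which vanishes for the label. Eq. D.4 again gives mean $O(d^{-1/2})$.
4. The label contributes mean $O(\nu\theta)$ by Eq. D.2, and rivals contribute $O(\nu)$. Both are $o(\sqrt\epsilon)$.
5. Write $n\le1+(n-1)_+$. The first part has second moment $O(\epsilon^2d)=o(1)$. There are at least $(n-1)_+$ rivals, so Jensen's inequality and Eq. D.4 bound the mean of the second part by $O(\epsilon d^{-1/2})$. □

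### D.3 The drift correction

From now on $P=P_{\beta'}$ and $\gamma=\gamma_{\beta'}$, and $P[J]$ is the restriction of $P$ to $X\in J$. Define
$$M^0(x)=\sqrt{1-\varsigma^2/(1+\beta'^2)}\;x,\qquad M^i(x)=\beta'c_i+\varrho(x-\beta'c_i).$$
Let $O^0$ and $O$ be the Gaussian kernels with these means and covariance $\varsigma^2I$, where $O$ keeps the label. They preserve $\gamma$ and $P$, respectively.

Under $O$, the level changes by a variable $\Delta$ with $\mathbb E\Delta^2=O(\theta)$. Indeed, given $c$, $\imath_{\beta'}$ is a quadratic polynomial in $\xi$, so its Hermite expansion gives $\mathbb E\Delta^2\le2(1-\varrho^2)\mathrm{Var}(\imath_{\beta'})$. By Eq. D.2, the mass crossing any fixed level is $O(\nu\sqrt\theta)$. Thus
$$P[(-\lambda\theta,\infty)]\,O\approx P[(-\lambda\theta,\infty)].\tag{D.6}$$

Let $M$ be the mean in Eq. 1. By Eq. A.2,
$$M\simeq M^0(z^0)+(1+\lambda)(z'-z^0),$$
and $M^i(z')\simeq M^0(z')+\lambda\delta g$ when the label is a word. Lemma 2 now gives
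$$\begin{aligned}M&\simeq M^0(z^0)&&\text{on }\{X\le0\},\\ M&\simeq M^i\big(z'-\lambda(1-\chi)\delta g\big)&&\text{on }\{X>0\},\\ M^0(z^0)&\simeq M^i\big(z'-(\chi+\lambda)\delta g\big)&&\text{on }\{X>0\}.\end{aligned}\tag{D.7}$$

For a fixed word, the level is a constant minus $V=(1+\beta'^2)|g|^2/2$. On the *shell* $\{0<X\le\theta\}$, define maps $\mathcal R_1,\mathcal R_2$ that keep the label and the direction of $g$, and change the level by
$$\mathcal R_1:X\mapsto(1+\lambda)X-\lambda\theta,\qquad\mathcal R_2:X\mapsto\theta^{-2/3}X-\lambda\theta.$$
Both lower the level, so they are well defined. Extend $\mathcal R_1$ by the identity for $X>\theta$. Put $J_2=(-\lambda\theta,-\lambda\theta+\theta^{1/3}]$.

**Lemma 3.** *On the shell, $M\simeq M^i(\mathcal R_1z')$ and $M^0(z^0)\simeq M^i(\mathcal R_2z')$. As labelled measures,*
$$(\mathcal R_1)_\#P[(0,\theta]]\approx\kappa P[(-\lambda\theta,\theta]],\qquad(\mathcal R_2)_\#P[(0,\theta]]\approx\theta^{2/3}P[J_2].$$

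*Proof.* Put $\xi=z'-\beta'c$ and $\Xi=(\sqrt d/\theta)^{1/2}\to\infty$. Call a pair *typical* if $|c|^2-d$, $|\xi|^2-d$ and $\langle c,\xi\rangle$ are at most $\Xi\sqrt d$ in absolute value. By Eq. D.2, atypical pairs have mass $o(\epsilon)$ in the shell and in both measures on the right. The same is true with $\Xi/2$ in place of $\Xi$.

At a typical pair, $V=d/2+O(\Xi\sqrt d)$. Changing the level by $l=O(\theta)$ along the ray moves $z'$ by $O(|l|/\sqrt d)=o(1)$, and so changes the three quantities above by $o(\sqrt d)$.

For bounded $b$, the shift $z'\mapsto z'-b\delta g$ multiplies $g$ by $1+b\delta\beta'/(1+\beta'^2)$. It therefore lowers the level by $b\theta+o(1)$. The two shifted points in Eq. D.7 thus have levels $(1+\lambda)X-\lambda\theta+o(1)$ and $-\lambda\theta+o(1)$. They lie within $O(\theta^{1/3}/\sqrt d)=o(\sqrt\epsilon)$ of $\mathcal R_1z'$ and $\mathcal R_2z'$. The shell has expected mass $O(\epsilon)$, which proves the first assertion.

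In the coordinates $(V,g/|g|)$, the density of $P$ for a fixed word is proportional to $V^{d/2-1}e^{-|\xi|^2/2}$. Since $(1+\beta'^2)g=c-\beta'\xi$, its logarithmic derivative in $V$ is
$$\frac{d-2-|\xi|^2+\langle c,\xi\rangle/\beta'}{2V}=O(\Xi/\sqrt d).$$
The density therefore changes by a factor $1+o(1)$ under either map. In these coordinates the Jacobians are $1+\lambda$ and $\theta^{-2/3}$, which proves the second assertion. □

### D.4 Returning mass to the background

**Lemma 4.** *The $z$-marginals satisfy $P[(-\lambda\theta,0]]\approx\lambda\nu\theta\,\gamma$ and $\theta^{2/3}P[J_2]\,O\approx\nu\theta\,\gamma$.*

*Proof.* Each labelled measure has the form $bP$, where $0\le b\le d$ and $b=b(i,c_i,z)$ involves no other codeword. Its part with $X>-4\log d$ is negligible. For the first measure, that part has expected mass $O(\nu\log d)=o(\epsilon)$. For the second it requires $|\Delta|\ge\lambda\theta/2$, which has probability $O(1/\theta)$, and Eq. D.2 applies.

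After removing this part, the density relative to $\gamma$ is a sum of independent terms $be^{X_i}$. Since $\mathbb Ee^{X_i}=\omega_i$ for fixed $z$, its variance is at most $d^2d^{-4}\sum_i\omega_i\le d^{-2}$. As $1/d=o(\epsilon)$, each $z$-marginal differs negligibly from its expectation.

Suppose that $L_{\beta'}$ is at least $d^{2/3}$ from $L_{\beta_0}$ and $L_{\beta_N}$, and let $J$ be either level interval. With probability $1-o(1)$, $J-\imath_{\beta'}$ lies within the range of $\log\omega_i$. The law of $(c_i,z)$ under $\mathbb EP[J]$ is then $\nu|J|$ times the reference law, up to relative error $o(1)$ in total variation. The kernel $O$ preserves the reference law, so the expectations are as claimed. Each of the remaining $o(N)$ steps contributes $O(\epsilon)$. □

### D.5 The evolution of the mode weights

Let $\psi_i=(T_i^\kappa-T_{i+1}^\kappa)/\omega_i\le1/S$. Our candidate for the law at time $s$ is
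$$Q_s=S_s^\kappa\gamma_s+\psi\,\mathbf 1_{X>0}P_s\le p_s/S.$$
For typical pairs with $|X|=O(\theta)$, we have $\log i=L_\beta+o(d)$, and hence
$$\psi_i=\kappa S_\beta^{\kappa-1}+o(1).\tag{D.8}$$

Define a kernel $\widehat K$ as follows. From $z$, compute $z'$ and draw its label. Then add $\mathcal N(0,\varsigma^2I)$ to
$$\widehat M=\begin{cases}M^0(z^0),&X\le0,\\M^i(\mathcal R_1z'),&X>0.\end{cases}$$
Eq. D.7 and Lemma 3 give $\widehat M\simeq M$.

**Lemma 5.** $Q_\beta\widehat K\approx Q_{\beta'}$.

*Proof.* We first determine which trajectories were already captured at time $\beta$. On $\{X>\theta\}$, Lemma 2 gives $z\simeq z'-\delta c_i$. Outside a negligible event, these points are within $\sqrt\epsilon$. By Eq. D.1, the level of word $i$ at $(\beta,z)$ is then at least $X-\theta-R$, where $R=R(c_i,z')\ge0$ has mean $O(\sqrt\theta)$. By Eq. D.2, this level is positive outside a further negligible event.

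Conversely, Eq. D.4 and a comparison of the two times at fixed $(c,\xi)$, using Eqs. D.1 and D.2, give
$$\mathbb E\,p_\beta(n\ge1)\le\mathbb EP_\beta(X>0)+C\nu\le\mathbb EP(X>\theta)+C'\nu.$$
Thus the events $\{n_\beta(z)\ge1\}$ and $\{X>\theta\}$ agree up to a negligible event.

Next consider the density
$$F(z)=\frac{\mathrm dQ_\beta}{\mathrm dp_\beta}(z)=\frac{S_\beta^\kappa}{f(z)}+\sum_{l:\,X_l(z)>0}\psi_l\,\pi_\beta(l|z)\le\frac1S.$$
If word $i$ has positive level at $z$, then $|F-\psi_i|\le C(1-\pi_\beta(i|z))$. Summed over such words, $1-\pi_\beta(i|z)$ is the conditional expected number of rivals, which has mean $O(\nu)$.

If $n_\beta(z)=0$, then $F=S_\beta^\kappa/f$ and $f=f^-$. By Eq. D.5, the event $\{n_\beta=0,\ |f-S_\beta|>\theta^{-1/4}\}$ has expected $p_\beta$-probability $O(\sqrt\theta/d)=o(\epsilon)$.

Together with Eq. D.8, these facts give, up to negligible errors in $L^1(\mathbb P)$,
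$$F\mathbf 1_{X>0}=\psi_i\mathbf 1_{X>\theta}+\kappa^{-1}\psi_i\mathbf 1_{0<X\le\theta},\tag{D.9}$$
$$F\mathbf 1_{X\le0}=S_\beta^\kappa/f-S_\beta^{\kappa-1}\mathbf 1_{0<X\le\theta}.\tag{D.10}$$
For Eq. D.10 we also used $\mathbb E\int f^{-1}\mathbf 1_{n\ge1}\,\mathrm dp_\beta=\mathbb E\gamma_\beta(n\ge1)=O(\nu)$.

By Lemma 3 and Eq. D.6, the part in Eq. D.9 is sent, up to a negligible error, to $\psi P[(-\lambda\theta,\infty)]$. By Eq. D.8 and Lemma 4,
$$\psi P[(-\lambda\theta,\infty)]\approx\psi P[(0,\infty)]+\lambda\kappa S_\beta^{\kappa-1}\nu\theta\,\gamma.$$

The part in Eq. D.10 moves by $z\mapsto z^0$ and then by $O^0$. Its first term becomes exactly $S_\beta^\kappa\gamma$. In its second term, Lemma 3 lets us replace the mean $M^0(z^0)$ with $M^i(\mathcal R_2z')$. The shell has expected mass $O(\epsilon)$, so Cauchy–Schwarz bounds the resulting total variation error by $\sqrt{O(\epsilon)\,o(\epsilon)}=o(\epsilon)$. By Lemmas 3 and 4, this term becomes $-S_\beta^{\kappa-1}\nu\theta\,\gamma$.

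Since $1-\lambda\kappa=\kappa$, the total coefficient of $\gamma$ is
$$S_\beta^\kappa-\kappa S_\beta^{\kappa-1}\nu\theta=S_{\beta'}^\kappa+o(\epsilon).\qquad\square$$

### D.6 Proof of Theorem 3

Condition on the codewords, and set
$$\eta_1=\|p_{\beta_0}-Q_{\beta_0}\|+\sum_j\|Q_{\beta_j}\widehat K_j-Q_{\beta_{j+1}}\|,\qquad\eta_2=\frac1S\sum_j\int\min\Big\{1,\frac{|\widehat M-M|^2}{\varsigma^2}\Big\}\mathrm d\mathbb P.$$
Concentration of $\imath_{\beta_0}$ gives $\mathbb EP_{\beta_0}(X>0)\to0$. With Eq. D.5 and $S_{\beta_0}=1$, this shows that the first term of $\eta_1$ tends to zero in mean. Thus $\mathbb E\eta_1\to0$ by Lemma 5, and $\mathbb E\eta_2\to0$ because $\widehat M\simeq M$.

The $\widehat K$-chain started at $p_{\beta_0}$ ends within $\eta_1$ of $Q_{\beta_N}$. To compare it with MeanFlow-SDE, kill it at each grid time with a state-dependent probability, so that its surviving laws are
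$$\bar Q_0=p_{\beta_0}\wedge Q_{\beta_0},\qquad\bar Q_{j+1}=(\bar Q_j\widehat K_j)\wedge Q_{\beta_{j+1}}.$$
This removes mass at most $\eta_1$ and leaves laws bounded by $p_{\beta_j}/S$. Also kill the chain whenever $|\widehat M-M|>\varsigma$, which removes at most $\eta_2$ more.

Run MeanFlow-SDE with the same rules for drawing labels and killing. The two killed processes differ only in their Gaussian means. By the chain rule, the KL divergence of the first path law relative to the second is at most $\eta_2/2$. Pinsker's inequality bounds their distance, and hence also the killing probability of the second process. It follows that
$$\|q_N-Q_{\beta_N}\|\le C(\eta_1+\eta_2+\sqrt{\eta_2}).$$

Finally, $S_{\beta_N}=S$ and $\mathbb EP_{\beta_N}(X\le0)\to0$, so $\mathbb E\|Q_{\beta_N}-\widetilde p\|\to0$. Take $\mathcal A=\{n_{\beta_N}=0\}$. In mean, its $\gamma_{\beta_N}$-measure tends to one and its $P_{\beta_N}$-measure tends to zero. This proves both assertions. □

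## E THE WORST-CASE RATE

The upper bound in Corollary 1 follows from Theorem 2. It suffices to prove the two terms of the lower bound separately.

**The term $k/(N\log N)$.** We claim that, for some $C$ and all large $N$, there is a distribution in dimension $\ell=\lceil CN\log N\rceil$ with second moment at most $2\ell$ and
$$\mathrm{TV}(p_{\beta_N},q_N)\ge\tfrac12\big(2^{-\kappa}-\tfrac12\big).$$
Otherwise, for each integer $C$ there is a failing value $N\ge e^C$. Along this sequence, $\sqrt\ell\ll N\ll\ell/\log\ell$. Theorem 3 with $S=1/2$ gives the displayed bound with probability tending to one. Markov's inequality gives the moment bound with probability at least $1/2$. This is a contradiction.

Take the product of $\lfloor k/\ell\rfloor$ copies of this distribution and set the other coordinates to zero. Then $k(\mu)\le k$ and $\mathbb E|y|^2\le2d$. The flow and the sampler factor over the blocks. Pinsker's inequality and additivity of KL give an error of at least $c\lfloor k/\ell\rfloor$.

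**The term $d/N^2$.** For $\mu=\delta_0$, we have $p_\beta=\mathcal N(0,I)$, and Eq. 1 becomes $z_+=(1-\alpha)z+\varsigma\xi$. By Eq. A.2, the coordinate variance $V_j$ satisfies $V_0=1$ and
$$V_{j+1}-1=(1-\alpha)^2(V_j-1)+\lambda(\lambda+1-t)\epsilon^2+O(\epsilon^3).$$
The products of the factors $(1-\alpha)^2$ stay bounded below. Hence $V_N-1\asymp1/N$, and the KL error is $\frac d2(V_N^{-1}-1+\log V_N)\asymp d/N^2$. □
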